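\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Initializing Deep Holomorphic Neural Networks:\\ A Cube-Root Barrier and How to Pass It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed holomorphic neural networks are initialized so that signals and derivatives keep their size from layer to layer. We determine how deep this can be achieved at large width $N$, for independent centred Gaussian weights and biases whose variances are fixed in advance and may vary arbitrarily between layers. Let the activation be $e^z$, or any non-affine entire function of order less than two that does not vanish at the origin. We prove that the probability of keeping, for $L$ layers, the signal below a fixed bound and its input derivative within a fixed factor is at most $2\exp(-cL/N^{1/3})$. The exponent $1/3$ is attained. The width must therefore be cubic in the depth, whereas linear width suffices for real ReLU networks. For the activation $e^z-1$ and signal variance of order $q\le1$, the optimal depth has order $\min\{N,(N/q^2)^{1/3}\}$. Hence tying the biases of an exponential network to its weights raises the attainable depth from $N^{1/3}$ to $N$, and the resulting initialization controls the input derivatives of every fixed order uniformly on a disc. Finally, we find the exact limit laws of the overflow depth for the constant-variance initialization of Calaf\`a, Hovad, Engsig-Karup and Andriollo.
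\end{abstract}

\noindent\textbf{Keywords:} Complex-valued neural networks $\cdot$ Weight initialization $\cdot$ Finite width $\cdot$ Exploding and vanishing gradients $\cdot$ Physics-informed neural networks

\section{Introduction}

Several planar boundary value problems can be reduced to the search for holomorphic functions with prescribed boundary behaviour. Calaf\`a, Hovad, Engsig-Karup and Andriollo \cite{pihnn} used this reduction to solve plane elasticity problems with physics-informed holomorphic neural networks (PIHNNs). Their networks have complex weights and the activation $e^z$, and the stresses are obtained by differentiating the outputs with respect to the input $z$.

A non-affine entire function grows faster than linearly, so such networks overflow easily. The standard initializations \cite{glorot,he,trabelsi} were reported to fail in \cite{pihnn}, where they are replaced by weights of variance $\beta e^{-\beta}/N$ in layers of width $N$. Under independence assumptions, it is argued there that derivatives of orders one, two and three require three different values of $\beta$, and a compromise in $[\sqrt2-1,1]$ is recommended. This leaves open how many layers the scheme supports, and whether other variances could support more.

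For real networks the corresponding question has a well-developed theory. At infinite width, gradients keep their size on a critical line of weight and bias variances \cite{poole,schoenholz}. At finite width, the fluctuations in a network of depth $L$ are governed by $L/N$ for ReLU and $\tanh$-like activations \cite{haninnica,hanin,ryh}, and also for activations that approach a linear function as the width grows \cite{lnr}. Recent work treats higher input derivatives of real networks at fixed depth and infinite width \cite{singh}, and the initialization of complex networks whose activations have bounded Wirtinger derivatives \cite{gracyk}. The latter assumption excludes all non-affine entire functions. We know of no earlier rigorous depth--width law for the initialization of holomorphic networks.

We show that holomorphic networks obey a different law. For the exponential activation, no sequence of Gaussian weight and bias variances chosen in advance avoids both overflow and vanishing or exploding derivatives beyond depth of order $N^{1/3}$ (Theorem~\ref{thm:barrier} and Corollary~\ref{cor:barrier}). The cause is the identity $\Delta|\phi|^2=4|\phi'|^2$ for a holomorphic activation $\phi$. It forces a layer to amplify an error in the signal variance by the same factor that governs derivatives. A network that preserves derivatives therefore cannot damp its own sampling noise. Theorem~\ref{thm:construction} gives a matching construction. It also shows that subtracting the value of the exponential at the origin, which only changes the biases, permits depth of order $N$.

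Some ingredients have precedents. Critical fixed points that attract from one side only occur for certain real activations \cite{ryh}. For a fixed one-dimensional map at a saddle-node, it is classical that noise of size $\sigma$ produces the time scale $\sigma^{-2/3}$ \cite{etw,hhs,sigeti}. Small signals are the standard way to make real networks nearly linear in each layer \cite{ryh,lnr}. The main work here is a bound that holds for every sequence of variances, with no fixed point available, and that concerns the actual derivative of the finite network.

Section~\ref{sec:equations} derives the recursion for the covariances and defines stability. Section~\ref{sec:depth} proves the barrier and the matching construction. Section~\ref{sec:examples} works out two examples, the scheme of \cite{pihnn} and its centred replacement. Appendix~\ref{app} contains an elementary martingale estimate.

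\section{Governing equations: covariances in a holomorphic network}\label{sec:equations}

Throughout, $\phi(z)=\sum_{j\ge0}a_jz^j$ is a non-affine entire function of order less than two. This includes $e^z$, $\sin z$, $\cos z$ and $\cos\sqrt z$, the activations discussed in \cite{pihnn}. We write $\CN(0,v)$ for the circular complex Gaussian law with $\E|X|^2=v$. The pre-activations $y_l(z)\in\mathbb C^N$ are
\begin{equation*}
y_1(z)=W_1z+b_1,\qquad y_{l+1}(z)=W_{l+1}\phi(y_l(z))+b_{l+1}.
\end{equation*}
All entries of the weights and biases are independent. Those of $W_1$ have law $\CN(0,v_0)$, those of $W_{l+1}$ have law $\CN(0,v_l/N)$ for $l\ge1$, and those of $b_{l+1}$ have law $\CN(0,s_l)$ for $l\ge0$. The deterministic numbers $v_l>0$ and $s_l\ge0$ form the \emph{schedule}. They may depend on the width, the depth and the input points.

Let $\cF_l$ be generated by the layers before the $l$-th. Given $\cF_l$, the components $y_{l,i}$ are independent centred Gaussian functions with covariance $K_l$, where
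\begin{equation*}
K_1(z,\zeta)=s_0+v_0z\bar\zeta,\qquad
K_{l+1}(z,\zeta)=s_l+\frac{v_l}{N}\sum_{i=1}^N\phi(y_{l,i}(z))\overline{\phi(y_{l,i}(\zeta))}.
\end{equation*}
At a given input $z$, put
\begin{equation*}
Q_l=K_l(z,z),\qquad P_l=\partial_zK_l(z,\zeta)|_{\zeta=z},\qquad D_l=\partial_z\partial_{\bar\zeta}K_l(z,\zeta)|_{\zeta=z}.
\end{equation*}
Thus $Q_l$ and $D_l$ are the conditional variances of $y_{l,i}(z)$ and $y'_{l,i}(z)$, and $P_l$ is their covariance, so $|P_l|^2\le Q_lD_l$. The triple $(Q_l,P_l,D_l)$ is a time-inhomogeneous Markov chain.

\begin{definition}
Let $q>0$ and $\Lambda>1$. The network is \emph{$(q,\Lambda)$-stable at $z$ up to depth $L$} if
\begin{equation*}
\Lambda^{-1}\le Q_l/q\le\Lambda\quad\text{and}\quad\Lambda^{-1}\le D_l/D_1\le\Lambda\qquad\text{for all }1\le l\le L.
\end{equation*}
\end{definition}

\begin{remark}
The sample variances $|y_l|^2/N$ and $|y_l'|^2/N$ equal $Q_l$ and $D_l$, each multiplied by an average of $N$ independent unit exponential variables. Using them instead only changes $\Lambda$ by a fixed factor, outside an event of probability $4Le^{-cN}$. Unconditional variances cannot be used. If $\phi=\exp$ and $Q_1>0$, then $Q_2$ has a lognormal tail and $\E|y_{3,i}|^2=s_2+v_2\E e^{Q_2}=\infty$ at every finite width.
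\end{remark}

We treat two cases together.
\begin{itemize}
\item[(A)] The number $q>0$ is fixed, and constants may depend on it.
\item[(B)] $\phi(0)=0$ and $\phi'(0)\phi''(0)\ne0$, as for $e^z-1$. The number $q\in(0,1]$ may depend on $N$ and $L$, and constants do not depend on it.
\end{itemize}
The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $\phi$ and $\Lambda$, but never on $N$, $L$, $z$ or the schedule. We write $X\asymp Y$ for $cY\le X\le CY$.

Define
\begin{equation*}
F(x)=\sum_{j\ge0}j!\,|a_j|^2x^j .
\end{equation*}
This function is entire because $\phi$ has order less than two, and $F',F''>0$ on $(0,\infty)$. In both cases $F'\asymp1$ and $F''\asymp1$ on $[q/\Lambda,\Lambda q]$. For $e^z$ and $e^z-1$ we have $F(x)=e^x$ and $F(x)=e^x-1$, respectively.

\begin{lemma}\label{lem:step}
We have $\E[K_{l+1}(z,\zeta)\mid\cF_l]=s_l+v_lF(K_l(z,\zeta))$. Suppose that $q/\Lambda\le Q_l\le\Lambda q$ and $D_l>0$, and put $\chi_l=v_lF'(Q_l)$. In cases (A) and (B),
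\begin{equation}\label{eq:chain}
\begin{aligned}
Q_{l+1}&=s_l+v_lF(Q_l)+e_l,\\
P_{l+1}&=\chi_lP_l+p_l,\\
D_{l+1}&=\big(\chi_lD_l+v_lF''(Q_l)|P_l|^2\big)\,\xi_l .
\end{aligned}
\end{equation}
Conditionally on $\cF_l$, the variables $e_l$, $p_l$ and $\xi_l-1$ have mean zero, and their $L^k$ norms satisfy
\begin{equation}\label{eq:moments}
\|e_l\|_2\asymp\|e_l\|_4\asymp\frac{v_lq}{\sqrt N},\qquad
\|p_l\|_4\le Cv_l\sqrt{\frac{qD_l}{N}},\qquad
\|\xi_l-1\|_k\le\frac{C_k}{\sqrt N}\quad(k\ge2).
\end{equation}
\end{lemma}

\begin{proof}
For jointly circular Gaussian variables $X,Y$, Wick's formula gives $\E X^j\bar Y^k=\delta_{jk}\,j!\,(\E X\bar Y)^j$. Hence $\E\phi(X)\overline{\phi(Y)}=F(\E X\bar Y)$, which is the first assertion. Differentiation in $z$ and $\bar\zeta$ gives the means in \eqref{eq:chain}. The growth assumption justifies these interchanges.

Let $y\sim\CN(0,Q)$ with $q/\Lambda\le Q\le\Lambda q$. In both cases $\|\phi(y)\|_k\le C_k\sqrt q$ and $\|\phi'(y)\|_k\le C_k$. The function $Q^{-2}\operatorname{Var}|\phi(y)|^2$ is positive and continuous for $Q>0$, and in case (B) it tends to $|\phi'(0)|^4$ as $Q\to0$. Thus $\operatorname{Var}|\phi(y)|^2\asymp q^2$. Each noise term is an average of $N$ conditionally independent centred variables, so \eqref{eq:moments} follows from the H\"older and Marcinkiewicz--Zygmund inequalities.
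\end{proof}

The number $\chi_l$ in \eqref{eq:chain} is both the slope of the convex map acting on $Q_l$ and the multiplier of $D_l$. For real activations these two quantities are in general different.

\section{Depth of holomorphic neural networks}\label{sec:depth}

The relevant depth scale is
\begin{equation*}
L_*=L_*(N,q):=\min\big\{N,\,(N/q^2)^{1/3}\big\}.
\end{equation*}
In case (A) it has order $N^{1/3}$.

\subsection{The cube-root barrier}

\begin{theorem}\label{thm:barrier}
Assume (A) or (B), and fix $\Lambda>1$. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$, all $L$, all $z$ and every schedule,
\begin{equation*}
\PP\big(\text{the network is $(q,\Lambda)$-stable at $z$ up to depth $L$}\big)\le2\exp(-cL/L_*).
\end{equation*}
The same bound holds for the chain started from any state $(Q_1,P_1,D_1)$ with $D_1>0$.
\end{theorem}

The proof compares two independent networks with the same schedule. Their signal variances separate at least as fast as a random walk, and the logarithmic ratio of their derivatives accumulates this separation. After $m$ layers the accumulated effect has size $qm^{3/2}/\sqrt N$, and it must stay bounded if both networks are stable.

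\begin{proof}
In case (A) we may take $q=1$ after enlarging $\Lambda$, so $q\le1$ in both cases. Start the chain from an arbitrary state with $D>0$, and give this layer the index $0$. The scaling $(Q,P,D)\mapsto(Q,tP,t^2D)$ commutes with the dynamics, so we may assume $D_0=1$. Let
\begin{equation*}
S_l=\big\{q/\Lambda\le Q_j\le\Lambda q\ \text{ and }\ \Lambda^{-2}\le D_j\le\Lambda^2\ \text{ for all }0\le j\le l\big\}\in\cF_l .
\end{equation*}
It suffices to find $n\le CL_*$ and $c\in(0,1/2]$, independent of the state and the schedule, with
\begin{equation}\label{eq:block}
\PP(S_n)\le1-c .
\end{equation}
Indeed, the Markov property then bounds the probability of stability by $(1-c)^{\lfloor(L-1)/n\rfloor}\le2(1-c)^{L/n}$.

On $S_l$, equation \eqref{eq:chain} gives $D_{l+1}\asymp v_l\xi_l$. For large $N$, we have $\xi_l\in[1/2,2]$ with conditional probability at least $1/2$. Thus $\PP(S_n)\le1/2$ if some $v_l$ with $l<n$ lies outside a sufficiently large fixed interval $[1/C,C]$. We may therefore assume $v_l\asymp1$ for all $l<n$. Then $\chi_l\asymp1$ on $S_l$, and $\xi_l\asymp1$ on $S_{l+1}$.

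Let $A\ge1$ be a constant to be chosen in Step 3. In Steps 1--3 we assume $qN\ge(2A)^6$, and put $m=\lceil A(N/q^2)^{1/3}\rceil$ and $n=3m$. Then
\begin{equation}\label{eq:m}
N^{1/3}\le m\le N,\qquad q/N\le m^{-2}.
\end{equation}
The constants in these three steps do not depend on $A$.

\medskip\noindent\emph{Step 1: the signal and its derivative decorrelate.}
Put $u_l=|P_l|^2/D_l^2$ and $\alpha_l=D_lF''(Q_l)/F'(Q_l)$. On $S_l$ we have $u_l\le Cq$ and $\alpha_l\asymp1$. The last equation of \eqref{eq:chain} becomes
\begin{equation}\label{eq:D}
D_{l+1}=\widehat D_l\,\xi_l,\qquad \widehat D_l=\chi_l(1+\alpha_lu_l)D_l .
\end{equation}
Set $\gamma=\chi_lP_l/\widehat D_l$ and $h=p_l/\widehat D_l-\gamma(\xi_l-1)$. Then
\begin{equation*}
\frac{P_{l+1}}{D_{l+1}}=\gamma+h-\frac{h(\xi_l-1)}{\xi_l},\qquad
|\gamma|^2=\frac{u_l}{(1+\alpha_lu_l)^2}\le u_l-cu_l^2 .
\end{equation*}
Conditionally on $\cF_l$, the variable $h$ is centred and $\|h\|_4\le C\sqrt{q/N}$. Since $\xi_l\ge c$ on $S_{l+1}$, Minkowski's inequality gives, on $S_l$,
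\begin{equation*}
\E[u_{l+1}\one_{S_{l+1}}\mid\cF_l]\le\Big(\big(|\gamma|^2+Cq/N\big)^{1/2}+C\sqrt q/N\Big)^2\le u_l-cu_l^2+Cq/N .
\end{equation*}
By Jensen's inequality and \eqref{eq:m}, the numbers $U_l=\E[u_l\one_{S_l}]$ satisfy
\begin{equation*}
U_{l+1}\le U_l-cU_l^2+Cm^{-2}.
\end{equation*}
Whenever $U_l>\sqrt{2C/c}/m$, the sequence decreases at the next step, and its reciprocal increases by at least $c/2$. At any other step it increases by at most $Cm^{-2}$. Consequently, with a new constant,
\begin{equation}\label{eq:U}
U_l\le C/m\qquad(m\le l\le3m).
\end{equation}

\medskip\noindent\emph{Step 2: stability controls the product of the slopes.}
For $m\le l\le3m$, let $J_l=\prod_{j=m}^{l-1}\chi_j$. On $S_{j+1}$ we have $|\log\xi_j-(\xi_j-1)|\le C(\xi_j-1)^2$. Taking logarithms in \eqref{eq:D} therefore gives, on $S_l$,
\begin{equation*}
|\log J_l|\le4\log\Lambda+C\sum_{j=m}^{3m-1}\big(u_j+(\xi_j-1)^2\big)\one_{S_j}+\Big|\sum_{j=m}^{l-1}(\xi_j-1)\one_{S_j}\Big| .
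\end{equation*}
The last sum is a martingale with variance at most $Cm/N\le C$. By \eqref{eq:moments}, \eqref{eq:U} and Doob's inequality,
\begin{equation*}
\E\Big[\one_{S_{3m}}\max_{m\le l\le3m}|\log J_l|\Big]\le C .
\end{equation*}
We can thus fix a constant $B_0$ such that
\begin{equation}\label{eq:J}
\PP\Big(S_{3m}\cap\Big\{\max_{m\le l\le3m}|\log J_l|>B_0\Big\}\Big)\le\frac1{12}.
\end{equation}

\medskip\noindent\emph{Step 3: comparison of two copies.}
Run two independent copies from the same initial state, and use their joint filtration. At time $m$, label them so that $Q_m\ge\widetilde Q_m$, where a tilde marks the second copy. For $m\le l\le 3m$, let $G_l$ be the event that $S_l$ and $\widetilde S_l$ hold and that $|\log J_j|,|\log\widetilde J_j|\le B_0$ for $m\le j\le l$.

Put $\Delta_l=Q_l-\widetilde Q_l$. The bias variance cancels in this difference. Convexity of $F$ gives, for either sign of $\Delta_l$,
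\begin{equation}\label{eq:convex}
\Delta_{l+1}\ge\widetilde\chi_l\Delta_l+e_l-\widetilde e_l .
\end{equation}
On $G_l$, define
\begin{equation*}
\eta_l=\frac{\sqrt N}{q}\,\frac{e_l-\widetilde e_l}{\widetilde J_{l+1}} .
\end{equation*}
Outside $G_l$, let $\eta_l$ be an independent symmetric random sign. The factor $\widetilde J_{l+1}=\widetilde\chi_l\widetilde J_l$ is known at time $l$, and it is comparable to one on $G_l$. Hence $M_k=\sum_{l=m}^{m+k-1}\eta_l$, $0\le k\le2m$, is a martingale. By \eqref{eq:moments} and the conditional independence of $e_l$ and $\widetilde e_l$, its increments have conditional second moments at least $1/B$ and fourth moments at most $B$, for a constant $B$. Dividing \eqref{eq:convex} by $\widetilde J_{l+1}$ and summing, we get
\begin{equation*}
\Delta_{m+k}\ge\widetilde J_{m+k}\,qM_k/\sqrt N\qquad\text{on }G_{3m}.
\end{equation*}

Lemma~\ref{lem:martingale} in Appendix~\ref{app} provides $\delta=\delta(B)>0$ with the following property for large $N$. With probability at least $1/3$, we have $M_k\ge\delta\sqrt m$ for at least $\delta m$ consecutive indices $k<2m$. Suppose that this event and $G_{3m}$ both occur, and let $I$ be the corresponding interval of indices $l=m+k$. Since $F''/F'\ge c$ on $[q/\Lambda,\Lambda q]$,
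\begin{equation*}
4B_0\ge\sum_{l\in I}\log\frac{\chi_l}{\widetilde\chi_l}
=\sum_{l\in I}\log\frac{F'(Q_l)}{F'(\widetilde Q_l)}
\ge c\,e^{-B_0}\delta^2\,\frac{qm^{3/2}}{\sqrt N}\ge c\,e^{-B_0}\delta^2A^{3/2}.
\end{equation*}
Choose $A$ so large that this is impossible. Then $\PP(G_{3m})\le2/3$. Together with \eqref{eq:J} for both copies, this gives
\begin{equation*}
\PP(S_{3m})^2=\PP(\text{both copies satisfy }S_{3m})\le\frac23+\frac2{12}=\frac56 .
\end{equation*}
This proves \eqref{eq:block} when $qN\ge(2A)^6$.

\medskip\noindent\emph{Step 4: very small signals.}
Now suppose $qN<(2A)^6$. For large $N$ this occurs only in case (B), and then $L_*\asymp N$. Take $n=N$. On $S_l$,
\begin{equation*}
D_{l+1}=v_lF'(0)\big(1+O(1/N)\big)D_l\,\xi_l .
\end{equation*}
Conditionally on $\cF_l$, the variable $|y'_{l,i}|^2/D_l$ is unit exponential and $\|\phi'(y_{l,i})-\phi'(0)\|_k=O(N^{-1/2})$. Hence $N\operatorname{Var}(\xi_l\mid\cF_l)=1+O(N^{-1/2})$. For each fixed positive integer $k$, the binomial formula and \eqref{eq:moments} give
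\begin{equation*}
\E[\xi_l^k\mid\cF_l]=1+\binom k2N^{-1}+O(N^{-3/2}).
\end{equation*}
Outside $S_l$, redefine $\xi_l$ as an independent average of $N$ unit exponential variables, which satisfies the same formula. Then $Y=\prod_{l=0}^{N-1}\xi_l$ has $\E Y=1$ and $\E Y^k\to e^{k(k-1)/2}$, uniformly in the state and the schedule.

On $S_N$ we have $Y\in[y_*,B_1y_*]$, where $B_1$ is a constant and $y_*$ is a constant multiple of the deterministic number $\prod_{l<N}(v_lF'(0))^{-1}$. If $y_*>2$, Markov's inequality gives $\PP(S_N)\le1/2$. Otherwise, fix $k$ with $e^{k(k-1)/2}>4(2B_1)^k$. For large $N$, the Paley--Zygmund inequality gives
\begin{equation*}
1-\PP(S_N)\ge\PP(Y>2B_1)\ge\PP\big(Y^k>\tfrac12\E Y^k\big)\ge\frac{(\E Y^k)^2}{4\E Y^{2k}}\ge c .
\end{equation*}
Thus \eqref{eq:block} holds in every case.
\end{proof}

If $\phi(0)\ne0$, the barrier cannot be avoided by letting the signal become small.

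\begin{corollary}\label{cor:barrier}
Suppose $\phi(0)\ne0$, and fix $\Lambda>1$. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$, all $L$, all $z$ and every schedule,
\begin{equation*}
\PP\big(Q_l\le\Lambda\ \text{ and }\ \Lambda^{-1}\le D_l/D_1\le\Lambda\ \text{ for all }l\le L\big)\le2\exp(-cL/N^{1/3}).
\end{equation*}
\end{corollary}

\begin{proof}
Suppose $Q_l\le\Lambda$. Since $F(Q_l)\ge|\phi(0)|^2$, Chebyshev's inequality shows that, with conditional probability at least $1-C/N$,
\begin{equation*}
Q_{l+1}\ge\tfrac12v_l|\phi(0)|^2,\qquad D_{l+1}\le Cv_lD_l .
\end{equation*}
If also $D_{l+1}\ge\Lambda^{-2}D_l$, these inequalities force $v_l\ge c$ and $Q_{l+1}\ge c$. Apply Theorem~\ref{thm:barrier} with $q=1$ and a larger $\Lambda$. From any state, the probability of meeting the stated conditions for $m$ further layers is at most $Cm/N+2\exp(-cm/N^{1/3})$. This is at most $1/2$ when $m$ is a large fixed multiple of $\lceil N^{1/3}\rceil$ and $N$ is large. The Markov property completes the proof.
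\end{proof}

\begin{remark}
Algorithm~1 of \cite{pihnn} estimates the variances of its first $M_e-1$ layers from a sample, with $M_e=3$ by default, and fixes the others in advance. By conditioning on those first layers, both bounds apply to it with $L-M_e$ in place of $L$.
\end{remark}

\subsection{Weight initialization attaining the bound}

Choose $q$ with $qF'(q)\ge F(q)$. This holds for every $q$ if $\phi(0)=0$, and for all sufficiently large $q$ in general. For $e^z$ it means $q\ge1$. Given $\varepsilon>0$, consider the schedule
\begin{equation}\label{eq:schedule}
s_0=q,\quad v_0=\varepsilon,\qquad v_l=\frac1{F'(q)},\quad s_l=q-\frac{F(q)}{F'(q)}\quad(l\ge1).
\end{equation}
Put $a=F''(q)/(2F'(q))$, so that $a\asymp1$, and define
\begin{equation*}
t_l=a\varepsilon(l-1),\qquad g_t(z,\zeta)=\frac{z\bar\zeta}{1-tz\bar\zeta}.
\end{equation*}

\begin{theorem}\label{thm:construction}
Assume (A) with $qF'(q)\ge F(q)$, or (B), where $q=0$ is now also allowed. Fix $0<\rho<1$. There are $c,C>0$, depending also on $\rho$, such that the following holds whenever $0<\delta<1$, $0<\varepsilon\le c\delta$ and $a\varepsilon L\le1$. For the schedule \eqref{eq:schedule},
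\begin{equation*}
\PP\bigg(\max_{l\le L}\ \sup_{|z|,|\zeta|\le\rho}\Big|\frac{K_l(z,\zeta)-q}{\varepsilon}-g_{t_l}(z,\zeta)\Big|>\delta\bigg)\le\frac{CL}{N\delta^2}\Big(1+\frac q\varepsilon\Big)^2 .
\end{equation*}
\end{theorem}

\begin{proof}
Let $\omega_j=(1+j^2)\rho^{2j}$. Let $H$ and $\cH$ be the Hilbert spaces of series $h=\sum h_jz^j$ and $k=\sum k_{ij}z^i\bar\zeta^j$ with norms
\begin{equation*}
\|h\|_H^2=\sum_j\omega_j|h_j|^2=\big\langle|h|^2+\rho^2|h'|^2\big\rangle,\qquad
\|k\|_\cH^2=\sum_{i,j}\omega_i\omega_j|k_{ij}|^2 .
\end{equation*}
Here $\langle\cdot\rangle$ is the average over $|z|=\rho$. We have $\sum_{i=0}^j(\omega_i\omega_{j-i})^{-1}\le C\omega_j^{-1}$. By the Cauchy--Schwarz inequality, multiplication is therefore bounded on both spaces, and both norms control the supremum for $|z|,|\zeta|\le\rho$. The same inequality in the index $j$, followed by Parseval's identity, gives
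\begin{equation}\label{eq:trace}
\big\langle\,|\partial_zk(z,\zeta)|_{\zeta=z}|^2\big\rangle\le C\|k\|_\cH^2 .
\end{equation}

Put $k_l=(K_l-q)/\varepsilon$ and $T_l=\langle D_l\rangle/\varepsilon$, so that $k_1=g_0$ and $T_1=1$. Let $R=1+\sup_{0\le t\le1}\|g_t\|_\cH$, which is finite. Call layer $l$ \emph{good} if $\|k_l\|_\cH\le R$ and $T_l\le R'$, with $R'$ fixed below.

The map $f=s_1+v_1F$ satisfies $f(q)=q$, $f'(q)=1$ and $f''(q)=2a$. If $\|k_l\|_\cH\le R$, Lemma~\ref{lem:step} and Taylor expansion in the algebra $\cH$ give
\begin{equation}\label{eq:driftk}
\E[k_{l+1}\mid\cF_l]=k_l+a\varepsilon k_l^2+O(\varepsilon^2)\qquad\text{in }\cH .
\end{equation}
Under the same condition, $Q_l=q+O(\varepsilon)$ on the circle, and $\langle|P_l|^2\rangle\le C\varepsilon^2$ by \eqref{eq:trace}. Hence
\begin{equation}\label{eq:driftT}
\E[T_{l+1}\mid\cF_l]=\varepsilon^{-1}\big\langle f'(Q_l)D_l+f''(Q_l)|P_l|^2\big\rangle\le(1+C_1\varepsilon)T_l+C_1\varepsilon ,
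\end{equation}
where $C_1$ does not depend on $R'$. Fix a constant $R'\ge(2+C_1/a)e^{C_1/a}$.

We next bound the noise at a good layer. Conditionally on $\cF_l$, the function $y=y_{l,i}$ is a circular Gaussian element of $H$, with
\begin{equation*}
\theta:=\E\|y\|_H^2=\langle Q_l+\rho^2D_l\rangle\le C(q+\varepsilon).
\end{equation*}
Diagonalizing its covariance and applying Jensen's inequality gives $\E\|y\|_H^{2j}\le j!\,\theta^j$. Since $(2j)!\le4^j(j!)^2$,
\begin{equation*}
\big(\E\|\phi(y)\|_H^4\big)^{1/4}\le\sum_{j\ge0}|a_j|\sqrt{j!}\,(C\theta)^{j/2}\le C\sqrt{q+\varepsilon}.
\end{equation*}
The series converges because $F$ is entire. The last inequality uses that $q$ is fixed in case (A), and that $a_0=0$ in case (B). Now $\|h(z)\overline{h(\zeta)}\|_\cH=\|h\|_H^2$ and $\langle|h'|^2\rangle\le\rho^{-2}\|h\|_H^2$. Thus the deviations of $k_{l+1}$ and $T_{l+1}$ from their conditional means have second moments at most $C(q+\varepsilon)^2/(N\varepsilon^2)$.

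Sum these deviations up to the first layer that is not good. This gives an $\cH$-valued martingale and a real martingale. Let $0<\delta'<1$. By Doob's inequality, both have norm at most $\delta'$ up to depth $L$, except with probability at most
\begin{equation*}
\frac{CL(q+\varepsilon)^2}{N\varepsilon^2\delta'^2}.
\end{equation*}
Work outside this exceptional event. Since $\partial_tg_t=g_t^2$ and $\partial_t^2g_t=2g_t^3$, we have $g_{t_{l+1}}=g_{t_l}+a\varepsilon g_{t_l}^2+O(\varepsilon^2)$ for $l<L$. If $l\le L$ and all layers before $l$ are good, \eqref{eq:driftk} and \eqref{eq:driftT} therefore imply
\begin{align*}
\|k_l-g_{t_l}\|_\cH&\le\delta'+C\varepsilon^2L+C\varepsilon\sum_{j<l}\|k_j-g_{t_j}\|_\cH,\\
T_l&\le2+C_1\varepsilon L+C_1\varepsilon\sum_{j<l}T_j .
\end{align*}
As $\varepsilon L\le1/a$, Gronwall's inequality gives $\|k_l-g_{t_l}\|_\cH\le C(\delta'+\varepsilon)$ and $T_l\le R'$. Take $\delta'=c\delta$ with $c$ small. Then layer $l$ is good as well and satisfies the required uniform estimate. Induction on $l$ finishes the proof.
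\end{proof}

\begin{corollary}\label{cor:sharp}
Assume (A) with $qF'(q)\ge F(q)$, or (B), and fix $\Lambda>1$. For every $L\le L_*$ there is a schedule such that, with probability at least $1-CL/L_*$, the network is $(q,\Lambda)$-stable up to depth $L$ simultaneously at all $|z|\le1/2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:construction} with $\rho=3/4$, a small fixed $\delta$, and $\varepsilon=c\delta\min\{q,1/L\}$. Then $t_l=O(\delta)$. Outside the exceptional event, Cauchy's estimates give $D_l/D_1=1+O(\delta)$ and $Q_l/q=1+O(\delta)$ for $|z|\le1/2$. The exceptional probability is at most $C(L+q^2L^3)/N\le2CL/L_*$.
\end{proof}

Any bounded set of inputs can be scaled into this disc. Theorem~\ref{thm:barrier} and Corollary~\ref{cor:sharp} thus show that, under the assumptions of the corollary, the greatest depth at which some schedule is stable with probability $1/2$ has order $L_*$.

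\section{Benchmark examples}\label{sec:examples}

\subsection{The constant-variance initialization}

Let $\phi=\exp$ and $0<\beta\le1$. Take $s_l=0$ and $v_l=\lambda:=\beta e^{-\beta}$ for all $l\ge1$, as in Algorithm~1 of \cite{pihnn} with $M_e=2$. The signal variance then evolves by
\begin{equation}\label{eq:lognormal}
Q_{l+1}=\frac\lambda N\sum_{i=1}^NY_i,\qquad Y_i=\exp\big(\sqrt{2Q_l}\,G_i\big),
\end{equation}
with new independent real standard normal variables $G_i$ at each step. Its conditional mean is $f(Q_l)$, where $f(x)=\lambda e^x$. For $\beta<1$, this map has the attracting fixed point $\beta$ and a repelling fixed point $\beta^*>1$. For $\beta=1$, put $\beta^*=1$.

Fix an overflow level $\Lambda>\beta^*$, and let $\tau=\min\{l:Q_l>\Lambda\}$. Write $\overline\Phi(x)=\PP(G_1>x)$. In this subsection, constants may also depend on $\beta$.

\begin{theorem}\label{thm:laws}
Fix $\beta$, $\Lambda$ and $Q_1$, and let $N\to\infty$.
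\begin{enumerate}
\item[(i)] If $Q_1>\beta^*$, there is a constant $l_0$ with $\PP(\tau\le l_0)\to1$.
\item[(ii)] If $\beta<1$ and $Q_1<\beta^*$, then $\pi_N\tau$ converges in law to a unit exponential variable, where
\begin{equation*}
\pi_N=N\,\overline\Phi\bigg(\frac{\log\big(N(\beta^*-\beta)/\lambda\big)}{\sqrt{2\beta}}\bigg)=\exp\bigg(-\frac{(1+o(1))\log^2N}{4\beta}\bigg).
\end{equation*}
\item[(iii)] If $\beta=1$ and $Q_1<1$, then $\tau/N^{1/3}$ converges in law to the passage time $T$ from $-\infty$ to $+\infty$ of the diffusion $dX=\frac12X^2\,dt+\sqrt{e^2-1}\,dB$. Its mean is
\begin{equation*}
\E T=\frac{2\sqrt\pi\;12^{1/6}\,\Gamma(1/6)}{3\,(e^2-1)^{1/3}}\approx5.36 .
\end{equation*}
\end{enumerate}
\end{theorem}

Here $T$ is defined as the sum over $j\in\mathbb Z$ of independent passage times from $j$ to $j+1$. The proof of (ii) follows the single-large-jump principle for heavy-tailed sums and exit problems \cite{dds,ip}. The diffusion in (iii) and its mean passage time are classical \cite{hhs,sigeti}.

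\begin{proof}
(i) For each fixed $l$, Chebyshev's inequality and induction give $Q_l\to f^{\circ(l-1)}(Q_1)$ in probability. These iterates tend to infinity.

\medskip
(ii) Choose $0<\eta<1/2$ with
\begin{equation}\label{eq:eta}
(1-\eta)^2(1/\beta+1/\Lambda)>1/\beta ,
\end{equation}
and put $\epsilon_N=N^{-\eta/4}$. Call a term of \eqref{eq:lognormal} a \emph{jump} if $Y_i>N^{1-\eta}$. Call a step \emph{regular} if the contribution of the other terms to $Q_{l+1}$ is within $\epsilon_N$ of $f(Q_l)$, and \emph{quiet} if it is regular and has no jump.

For $Q_l\le\Lambda$, the second moment of $Y_i$ is bounded, and truncation changes its mean by $O(N^{\eta-1})$. By Bernstein's inequality, a step is irregular with probability at most $2\exp(-cN^{3\eta/4})$. For $Q_l\le x$, the expected number of jumps is at most
\begin{equation}\label{eq:jump}
N\exp\big(-(1-\eta)^2\log^2N/(4x)\big).
\end{equation}

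We have $f'(\beta)<1<f'(\beta^*)$, and $f$ is increasing with no other real fixed points. Hence there are a constant $R$ and $r=O(\log N)$ with the following properties for large $N$. Quiet steps preserve $I_N=[\beta-R\epsilon_N,\beta+R\epsilon_N]$. From $[0,\beta^*-R\epsilon_N]$ they lead to $I_N$ within $r$ steps, without exceeding $\beta^*$. From $[\beta^*+R\epsilon_N,\Lambda]$ they lead above $\Lambda$ within $r$ steps. In particular, the chain enters $I_N$ within $r$ steps, before overflow, with probability tending to one.

Divide the subsequent trajectory into cycles. A cycle starts in $I_N$ and ends at the next visit to $I_N$, at overflow, or after $r+1$ steps, whichever comes first. Call it \emph{exceptional} if it contains an irregular step, or at least two jumps, or a jump $Y$ in its first step with
\begin{equation*}
|\beta+\lambda Y/N-\beta^*|\le2R\epsilon_N .
\end{equation*}
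The first possibility has probability $o(\pi_N)$. A cycle of regular steps can contain two jumps only if its first step contains one. By \eqref{eq:jump} and \eqref{eq:eta}, this also has probability $o(\pi_N)$. Finally, uniformly for $Q\in I_N$,
\begin{equation}\label{eq:tail}
N\,\overline\Phi\bigg(\frac{\log\big(N(\beta^*-\beta\pm2R\epsilon_N)/\lambda\big)}{\sqrt{2Q}}\bigg)=(1+o(1))\pi_N .
\end{equation}
Indeed, the argument of $\overline\Phi$ has order $\log N$ and differs from that in $\pi_N$ by $O(\epsilon_N\log N)$. Thus a cycle is exceptional with probability $o(\pi_N)$.

A non-exceptional cycle ends in overflow if its first step has a jump with $\beta+\lambda Y/N>\beta^*+2R\epsilon_N$, and otherwise it ends in $I_N$. By \eqref{eq:tail}, overflow has probability $(1+o(1))\pi_N$ in each cycle, uniformly in its starting point. Let $n$ be the index of the first cycle that is exceptional or ends in overflow. Then $\pi_Nn$ converges to a unit exponential variable, $\E n=O(1/\pi_N)$, and this cycle ends in overflow with probability tending to one. A cycle lasts more than one step with probability at most $1/N$. The expected number of additional steps is therefore $O(r/(N\pi_N))=o(1/\pi_N)$, which proves (ii).

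\medskip
(iii) Put $\nu=N^{1/3}$, $\sigma^2=e^2-1$ and $x_l=Q_l-1$. Before overflow,
\begin{equation*}
x_{l+1}-x_l=(e^{x_l}-1-x_l)+e_l,\qquad
\E[e_l^2\mid\cF_l]=\frac{e^{2+4x_l}-e^{2x_l}}N,
\end{equation*}
where $e_l$ is conditionally centred with $\|e_l\|_k\le C_kN^{-1/2}$. The drift is at least $x_l^2/3$, since $x_l\ge-1$.

We first bound the time needed to enter and to leave the critical window. Start from a point with $|x|=h$, where $0<h\le\Lambda$, and run the chain until $x$ has increased by $h/2$ or overflow occurs. By Doob's inequality, the accumulated noise stays within $h/4$ for $\lceil9/h\rceil$ steps, except with probability $C/(Nh^3)$. When it does, $|x|\ge h/2$ throughout the stage, the drift is at least $h^2/12$, and the stage ends within these steps.

Fix a large $R$. Use such stages from $x_1<0$ until $x\ge-R/\nu$, and again from the first time that $x\ge R/\nu$ until overflow. In the first sequence $h$ at least halves at each stage, and in the second it grows by a factor of at least $3/2$. Summing geometric series, we find that both sequences together take at most $C\nu/R$ steps, except with probability $C/R^3$. With probability tending to one, all noise terms before overflow in the first $\sqrt N$ steps have modulus at most $N^{-2/5}$. The first sequence therefore ends at $\nu x=-R+o(1)$.

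In between, rescale space by $\nu$ and let each step take time $1/\nu$. Per unit time, the drift tends to $X^2/2$, the variance tends to $\sigma^2$, and the fourth moment of the increments tends to zero, all locally uniformly in $X$. These are the hypotheses of the diffusion approximation theorem for Markov chains \cite[Section~11.2]{sv}. It gives convergence in law to the stated diffusion up to exit from any bounded interval. Since $\sigma>0$, the exit times and exit points converge too. The diffusion started at $-R$ reaches $R$ almost surely, and its mean passage time is
\begin{equation*}
\frac2{\sigma^2}\int_{-R}^R\int_{-\infty}^x\exp\Big(\frac{y^3-x^3}{3\sigma^2}\Big)\,dy\,dx .
\end{equation*}
Sending the left endpoint of the bounded interval to $-\infty$ shows that the rescaled time spent in the middle phase converges to this passage time. Letting $R\to\infty$ proves the limit law. For $R=\infty$, substitute $d=x-y$ and integrate over $(x+y)/2$ to obtain
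\begin{equation*}
\E T=\frac{2\sqrt\pi}{\sigma}\int_0^\infty d^{-1/2}e^{-d^3/(12\sigma^2)}\,\mathrm dd=\frac{2\sqrt\pi}{3}\,12^{1/6}\,\Gamma(1/6)\,\sigma^{-2/3}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
With the first-layer normalization of \cite{pihnn}, $Q_1=\beta\kappa$, where $\kappa$ is $|z|^2$ divided by its mean over the boundary sample. For $\kappa>1$, case (i) occurs exactly when $\beta>\log\kappa/(\kappa-1)$. Thus the safe range of $\beta$ depends on the geometry. For $M_e=2$ and an input with $\kappa\ge5$, the whole interval $[\sqrt2-1,1]$ falls under case (i).
\end{remark}

\subsection{The centred initialization}

A layer with activation $e^z$ and bias $b=-W\one$ computes $W(e^y-\one)$. Case (B) is therefore available without changing the architecture. Corollary~\ref{cor:barrier} does not apply to these biases, because they depend on the weights. Algorithm~\ref{alg} is the schedule \eqref{eq:schedule} with $q=0$, $a=1/2$ and $\varepsilon=2/L$, followed by a rescaled output unit.

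\begin{algorithm}[ht]
\caption{Centred initialization for the activation $e^z$}\label{alg}
\begin{algorithmic}
\Require Depth $L$, width $N$, inputs scaled into $|z|\le\rho<1$
\State Draw the entries of $W_1$ from $\CN(0,2/L)$, and set $b_1\gets0$
\For{$l=2,\dots,L-1$}
\State Draw the entries of $W_l$ from $\CN(0,1/N)$, and set $b_l\gets-W_l\one$
\EndFor
\State Draw the entries of the output row $W_L$ from $\CN(0,L/(2N))$, and set $b_L\gets-W_L\one$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:centred}
Use Algorithm~\ref{alg}, and let $L\to\infty$ with $L/N\to0$. For each fixed $j\ge0$ and $\rho<1$, the conditional variance of $y_{l,i}^{(j)}(z)$ is
\begin{equation*}
\frac2L\bigg(\partial_z^j\partial_{\bar\zeta}^j\,\frac{z\bar\zeta}{1-(l-1)z\bar\zeta/L}\bigg|_{\zeta=z}+o(1)\bigg),
\end{equation*}
where the error tends to zero in probability, uniformly over the hidden layers and $|z|\le\rho$. The output converges in law, locally uniformly on the unit disc, to $\sum_{j\ge1}Z_jz^j$, where the $Z_j$ are independent with law $\CN(0,1)$.
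\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:construction} on a slightly larger disc and Cauchy's estimates. Given the hidden layers, the output is a centred circular Gaussian function with covariance $K_L/\varepsilon$. This covariance converges in probability, locally uniformly, to $z\bar\zeta/(1-z\bar\zeta)$, which is the covariance of the stated series. Convergence of covariances gives convergence of the finite-dimensional laws. It also bounds the conditional mean square of the output on compact subdiscs, so tightness follows from the mean value inequality and Montel's theorem.
\end{proof}

In the second half of the network, the input derivatives of every fixed positive order thus have variance of the same order $1/L$. No compromise between their orders is needed, and the output remains nonlinear although each layer is nearly linear. The limit is $z$ times the Gaussian power series studied by Peres and Vir\'ag \cite{pv}. The fractional-linear form of its covariance is familiar from critical branching processes, whose relation to infinite-width kernels is developed in \cite{liang}.

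\section{Conclusions and outlook}

For exponential networks with independent Gaussian weights and biases, variances chosen in advance can keep signals bounded and input derivatives stable for order $N^{1/3}$ layers, and no more. The value $\beta=1$, together with a random first-layer bias and small first-layer weights, already attains this order. A fixed $\beta<1$ postpones overflow to a quasi-polynomial depth for inputs with $Q_1<\beta^*$, but by Corollary~\ref{cor:barrier} it cannot preserve the derivative that far. Centring the activation and reducing the signal variance raise the stable depth to order $N$. Between these regimes the optimal order is $\min\{N,(N/q^2)^{1/3}\}$.

These results concern signals and input derivatives at initialization, with a fixed tolerance and large width. We have not studied gradients with respect to the weights or the subsequent training, and we report no numerical experiments. The barrier does not cover unitary weights, or schemes that re-estimate the variance in every layer from the realized network. It would be interesting to know the optimal depth of such schemes when stability is required on a whole domain.

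\appendix
\section{A martingale estimate}\label{app}

The probability in the next lemma does not depend on $B$. This is what allows $B_0$ to be fixed before the lemma is applied in the proof of Theorem~\ref{thm:barrier}.

\begin{lemma}\label{lem:martingale}
For each $B\ge1$ there are $\delta\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$, and let $M_0=0,M_1,\dots,M_{2m}$ be a real martingale whose increments have conditional second moments at least $1/B$ and conditional fourth moments at most $B$. With probability at least $1/3$, there is an integer $k_0\le m$ such that $M_k\ge\delta\sqrt m$ for all $k_0\le k\le k_0+\delta m$.
\end{lemma}

\begin{proof}
Put $h=\sqrt{m/(100B)}$. Let $k_0$ be the first index with $|M_k|\ge h$, or $m$ if there is no such index by then. Let $Z$ be the largest modulus of the first $m$ increments. For large $m$ we have $\|Z\|_4\le(Bm)^{1/4}\le h/20$. Since $|M_{k_0}|\le h+Z$, optional stopping gives
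\begin{equation*}
\E k_0/B\le\E M_{k_0}^2\le2h^2 .
\end{equation*}
Thus $r_0:=\PP(|M_{k_0}|<h)\le\E k_0/m\le1/50$. With $r_+=\PP(M_{k_0}\ge h)$, optional stopping also gives
\begin{equation*}
0=\E M_{k_0}\le hr_++\E Z+hr_0-h(1-r_+-r_0),
\end{equation*}
so $r_+\ge9/20$.

Take $\delta=1/(1600B^{3/2})$. Conditionally on the past at time $k_0$, Doob's inequality shows that $M$ moves by more than $h/2$ during the next $\lfloor\delta m\rfloor$ steps with probability at most $4\sqrt B\,\delta m/h^2=1/4$. Since $h/2\ge\delta\sqrt m$ and $\frac9{20}\cdot\frac34>\frac13$, the lemma follows.
\end{proof}

\end{document}
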